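# Semi-passivity and synchronization of neuronal oscillators with strong, delayed chemical synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of identical neurons that interact through spike-triggered conductances. Each spike is followed by a refractory period $R$. After a delay $d$ it opens, in every target cell, an excitatory conductance of duration $D$ and an exponentially decaying inhibitory conductance. All cells receive the same total weight, and $R>2d+D$. The neurons are assumed to be semi-passive with a growth condition, to have convergent internal dynamics, and to cross threshold transversally on release from inhibition. The first two properties hold for the Hodgkin-Huxley, Morris-Lecar, FitzHugh-Nagumo and Hindmarsh-Rose models, and the isolated neuron may be chaotic.

Suppose that excitation is strong relative to inhibition, and that either inhibition decays more slowly than the internal dynamics or every cell has an autapse. We prove that there is a coupling threshold, depending on the network only through its smallest weight, above which the following holds. Every connected reciprocal network synchronizes from all states in a prescribed bounded set, provided the synapses start at rest and some neuron fires. In a strongly connected directed network with arbitrary initial data, all solutions that keep firing synchronize if and only if every cycle has fewer than $R/(d+D)$ edges.

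## 1. Introduction

Synchronous firing underlies many rhythms of the brain, and also epileptic discharges. Most of the neurons involved communicate through chemical synapses, which act only after a spike and only with a delay. One would like to know which properties of the cells and of the wiring force such a network into synchrony.

For gap junctions there is a general answer. Steur, Tyukin and Nijmeijer [1] showed that the standard neuron models are semi-passive and have convergent internal dynamics. By a theorem of Pogromsky and Nijmeijer [2], such cells synchronize globally once the smallest nonzero eigenvalue of the coupling matrix is large enough. The discussion in [1] closes by asking for a counterpart for pulse-coupled networks: conditions on the oscillators, and the effect of the topology, in particular for strong interactions and chaotic cells. We give such a counterpart for a class of spike-triggered synapses.

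Much of the rigorous work on pulse coupling concerns phase oscillators. Mirollo and Strogatz [3] treat all-to-all networks. Timme and Wolf [4] prove local stability of synchrony in strongly connected networks with delayed inhibition, and Nishimura and Friedman [5] obtain larger basins on aperiodic graphs. Lyu [6] designs couplings that synchronize trees globally. A second line of work concerns relaxation oscillators near their singular limit [7, 8, 9]. It includes the almost semi-global result of Lee and Sepulchre [10], which allows weak coupling and heterogeneous cells. For Hindmarsh-Rose neurons, Belykh, de Lange and Hasler [11] found that the onset of stable synchrony is governed by the number of inputs per cell. Ndow and Aminzare [12] give contraction conditions for smooth nondiffusive coupling.

Our results need neither a phase description nor a separation of time scales in the cell. We use versions of the two properties identified in [1], and add one condition on a single trajectory: the cell fires when released from inhibition. For identical cells with equal total input and strong excitatory-inhibitory synapses, two differences from diffusive coupling appear.

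- If inhibition is slow or autapses are present, the coupling threshold does not grow with the size of the network, as long as the weights are bounded below. The eigenvalue condition of [1] requires a gain of order $k^2$ on a chain of $k$ cells.
- Above the threshold, the only obstruction to synchrony in a strongly connected network that keeps firing is a cycle long enough for a spike to re-enter.

Several ideas come from earlier work. Börgers and Kopell [13] showed for theta neurons that a strong decaying inhibitory pulse erases initial conditions and makes the next spike time logarithmic in its strength. Excitation combined with inhibition is used in [8]. Tracking the extreme spike times is standard in consensus problems [4, 14], and our count of spikes around cycles is related to the winding number of Greenberg, Greene and Hastings [15].

Section 2 introduces the model and the assumptions. Section 3 states the main theorem, proves its positive assertions and gives examples. Section 4 constructs solutions that never synchronize, and Section 5 discusses the limits of the results.

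We write $\|\cdot\|$ for the Euclidean norm, $D^+$ for the upper right derivative, and $\langle v\rangle=\min\{1,v\}$. A *cycle* is a simple directed cycle, and its length is its number of edges. An autapse (self-connection) is a cycle of length one.

## 2. Semi-passive neurons with chemical synapses

Consider $k\ge2$ identical neurons

$$\dot y_i=a(y_i,z_i)+u_i,\qquad \dot z_i=q(z_i,y_i),\tag{1}$$

with membrane potential $y_i$ and state $x_i=(y_i,z_i)\in\mathcal X=\mathbb R\times\mathcal Z$. The functions $a,q$ are $\mathcal C^1$. The set $\mathcal Z\subset\mathbb R^m$ is closed, convex and forward invariant for every voltage signal.

Fix reversal potentials and a threshold with $E_-<\theta<E_+$, and positive constants $d,D,\tau,R$ with

$$R>2d+D.$$

Neuron $i$ *fires* at time $t\ge0$ if $y_i(t)\ge\theta$ and it has not fired in $(t-R,t)$. The initial data are the states $x_i(0)$ and a *history*: for each neuron, a possibly empty set of negative spike times at mutual distance at least $R$. With $S_j$ the set of all spike times of neuron $j$, the coupling is

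$$\begin{aligned}
u_i&=gK\,e_i(t)\,(E_+-y_i)+g\,h_i(t)\,(E_--y_i),\\
e_i(t)&=\sum_j w_{ij}\,\#\{s\in S_j:\ 0\le t-s-d<D\},\\
h_i(t)&=\sum_j w_{ij}\sum_{s\in S_j,\ s+d\le t}e^{-(t-s-d)/\tau}.
\end{aligned}\tag{2}$$

Here $g>0$ is the coupling strength and $K\ge0$ is the relative strength of excitation. For $K=0$ this is the usual exponential inhibitory synapse. For $K>0$ it is a lumped model of brief excitation followed by longer inhibition. The weights satisfy, for some $\alpha>0$,

$$\sum_j w_{ij}=1,\qquad w_{ij}\in\{0\}\cup[\alpha,1].\tag{3}$$

We write $j\to i$ if $w_{ij}>0$. A spike of $j$ at time $s$ then produces a *pulse* that *arrives* at $i$ at time $s+d$. Solutions are constructed uniquely in steps of length $d$, and

$$0\le e_i\le1,\qquad 0\le h_i\le\bar h:=(1-e^{-R/\tau})^{-1}.$$

**Assumption A1 (semi-passivity).** There is a storage function $V=\frac12y^2+U(z)$, with $U\ge0$ of class $\mathcal C^1$ and radially unbounded on $\mathcal Z$, such that $\dot V\le yu-H(x)$. The function $H$ is continuous and tends to infinity as $\|x\|\to\infty$ in $\mathcal X$. Moreover $a/H\to0$ as $\|z\|\to\infty$ in $\mathcal Z$, uniformly for bounded $y$.

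**Assumption A2 (convergence).** There are $P=P^\top>0$ and $\kappa>0$ such that

$$P\,\partial_zq(z,E_-)+\partial_zq(z,E_-)^\top P\le-2\kappa P\qquad\text{for all }z\in\mathcal Z.$$

This is Demidovich's condition, required only at the voltage $E_-$. After a linear change of $z$ we take $P=I$.

**Proposition 1.** *Under A1, every bounded subset of $\mathcal X$ lies in a compact set $\Omega$ with the following property. For every input $u=G_+(t)(E_+-y)+G_-(t)(E_--y)$ with piecewise continuous $G_\pm\ge0$, the set $\Omega$ is forward invariant and every solution enters it in finite time.*

**Proof.** Choose $Y>|E_\pm|$ such that $H\ge1$ for $|y|\ge Y$, and put $\tilde V=\frac12\max\{y^2,Y^2\}+U(z)$. If $|y|\ge Y$, then $yu\le0$ and $\dot V\le-1$. If $|y|\le Y$ and $\|z\|$ is large, then $\dot U\le-H-ya\le-1$. So $D^+\tilde V\le-1$ outside a compact set, and any sufficiently large sublevel set of $\tilde V$ will do. ∎

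Fix such a sublevel set $\Omega$. It contains points with $y\ge\theta$. Let $M$ bound $a$, $q$ and their first derivatives on a product of compact convex sets that contains $\Omega$. Fix $\kappa_1\in(0,\kappa)$, with $\kappa_1\tau>1$ if $\kappa\tau>1$. From now on $C,c$ denote positive constants that may depend on the neuron, on $\Omega$, on $\alpha$ and on the synaptic parameters, but not on $g$ or the network.

**Lemma 1.** *Assume A1 and A2. There is $G_0\ge2M/(\theta-E_-)$ such that any two solutions $x,x'$ in $\Omega$ of a neuron with input*

$$u=G(t)(E_--y),\qquad G(t)=G_0e^{(r-t)/\tau},\tag{4}$$

*satisfy, for $s\le t\le r$,*

$$|y(t)-E_-|\le \frac M{G(t)}+C\exp\Big(-\int_s^tG\Big),\tag{5}$$

$$\|x(t)-x'(t)\|\le Ce^{-\kappa_1(t-s)}\|x(s)-x'(s)\|.\tag{6}$$

*For $r=0$ there is exactly one solution $\xi=(\xi_y,\xi_z)$ that is bounded on $\mathbb R$. It lies in $\Omega$, and $\xi_y(t)\to E_-$ as $t\to-\infty$.*

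**Proof.** We have $D^+|y-E_-|\le M-G|y-E_-|$. Since $G$ decreases, (5) follows.

Choose $\kappa_2\in(\kappa_1,\kappa)$. By A2 and compactness there is $\eta\in(0,\theta-E_-]$ such that, while both voltages are within $\eta$ of $E_-$, the differences $v=y-y'$ and $\zeta=z-z'$ obey

$$D^+|v|\le(M-G)|v|+M\|\zeta\|,\qquad D^+\|\zeta\|\le-\kappa_2\|\zeta\|+M|v|.$$

Put $\mu=(\kappa_2-\kappa_1)/M$ and $G_0=\max\{2M/\eta,\ M+M/\mu+\kappa_1\}$. Then $\mu|v|+\|\zeta\|$ decays at rate $\kappa_1$ for $t\le r$. By (5), both voltages are within $\eta$ of $E_-$ from time $s+C$ until time $r$. Before that, $|v|+\|\zeta\|$ grows at rate at most $2M$. This proves (6).

By (6), solutions started in $\Omega$ at times $s\to-\infty$ converge to a solution $\xi$ in $\Omega$. Any solution bounded on $\mathbb R$ lies in $\Omega$, because $D^+\tilde V\le-1$ outside $\Omega$. It therefore equals $\xi$, by (6). The last claim follows from (5). ∎

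We call $r$ the *release time* and $\xi$ the *rebound orbit*. Up to a time shift, $\xi$ depends only on the neuron, $E_-$ and $\tau$.

**Assumption A3 (rebound).** The voltage $\xi_y$ reaches $\theta$, and $\dot\xi_y>0$ at the first time it does so.

By (5) this time is positive. Hence, for $p$ in a small closed ball $\mathcal B$ around $\xi(0)$, the solution of (1), (4) with $r=0$ and $x(0)=p$ first reaches $\theta$ at a time $\Theta(p)>0$. By the implicit function theorem, $\Theta$ is Lipschitz on $\mathcal B$, with some constant $\Lambda\ge1$.

**Proposition 2.** *The Hodgkin-Huxley, Morris-Lecar, FitzHugh-Nagumo and Hindmarsh-Rose models, as given in [1], satisfy A1 and A2 for every $E_-$. For any neuron satisfying A1 and A2, assumption A3 holds for almost every $\theta\in(E_-,\sup\xi_y)$.*

**Proof.** For the first two models, scale the capacitance to one and take $\mathcal Z=[0,1]^m$, $U=0$ and $H=-ya$. The leak current gives $H\ge cy^2-C$.

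For the other two, the quadratic storage functions of [1, Section 2] have the required form. They give $H\ge c(y^4+\|z\|^2)-C$, while $a$ is affine in $z$.

In all four models $\partial_zq$ is diagonal, with negative entries independent of $z$. So A2 holds, with $\kappa$ the slowest relaxation rate at $E_-$. The last assertion is Sard's theorem for the $\mathcal C^1$ function $\xi_y$. ∎

## 3. Synchronization of chemically coupled neuronal oscillators

For large $g$ we shall construct a periodic solution $x_1=\dots=x_k=x^*$, with one spike per period $T$. A solution *synchronizes* if, after a common time shift, all states converge exponentially to $x^*$ and all spike times converge exponentially to those of $x^*$.

A solution is *out of step* if, for some $\varepsilon>0$, one neuron has arbitrarily late spikes at distance at least $\varepsilon$ from every spike of another neuron. It is *active* if some neuron fires at a time $t\ge0$ at which all states lie in $\Omega$. Every solution that keeps firing is active, and so is every solution that starts in $\Omega$ and fires once.

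The following condition says that one excitatory pulse overcomes any inhibition:

$$\alpha K(E_+-\theta)>\bar h\,(\theta-E_-).\tag{7}$$

**Theorem 1.** *Assume A1–A3 and $R>2d+D$. Consider a strongly connected network (1)–(3), and suppose that one of the following holds:*

- *(a) $\kappa\tau>1$;*
- *(b) $w_{ii}>0$ for all $i$;*
- *(c) the cycle lengths have greatest common divisor one.*

*There is a threshold $\bar g$ with the properties below. In cases (a) and (b) it depends on the network only through $\alpha$, and in case (c) only through $\alpha$ and $k$. For $g\ge\bar g$ the periodic solution $x^*$ exists, is the same for all networks, and has period $T=\tau\log g+O(1)$. Moreover:*

1. ***One volley.*** *Let $K\ge0$ be arbitrary but fixed. If the initial states lie in $\Omega$ and the history consists of one spike per neuron, all in $[-d/2,0)$, then the solution synchronizes.*

2. ***Synapses initially at rest.*** *Assume (7). If every edge lies on a cycle of length $\ell$ with $\ell d+D<R$, then every active solution with empty history and initial states in $\Omega$ synchronizes. If some edge lies on no such cycle, and the isolated neuron has an equilibrium with $y<\theta$, then some such solution is out of step.*

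3. ***Arbitrary initial data.*** *Assume (7). Every active solution synchronizes if and only if the length $\ell$ of every cycle satisfies $\ell(d+D)<R$. Otherwise some solution is out of step.*

In a reciprocal network every edge lies on a cycle of length at most two. This gives the following consequence.

**Corollary 1.** *Assume A1–A3, $R>2d+D$, $\kappa\tau>1$ and (7). Take any connected undirected graph with degrees at most $1/\alpha$, and let $w_{ij}=1/\deg i$ on its edges. For $g\ge\bar g$, with $\bar g$ independent of the graph, every solution with empty history and initial states in $\Omega$ either never fires or synchronizes.*

The rest of this section proves the positive assertions of Theorem 1. Fix $\sigma\in(0,D)$ so small that, for all integers $\ell\ge1$,

$$\ell d+D<R\ \Rightarrow\ \ell(d+\sigma)+D<R,\qquad \ell(d+D)<R\ \Rightarrow\ \ell(d+D+\sigma)<R.\tag{8}$$

Only finitely many $\ell$ are involved, so this is possible. Put $L=\tau\log(\alpha g/G_0)$. All statements below are for sufficiently large $g$.

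### 3.1. The response of one neuron

**Lemma 2.** *Suppose that a pulse arrives at neuron $i$ at time $s$, and that $x_i(s)\in\Omega$.*

*(i) Under (7), $\dot y_i\ge cg$ whenever $t\in[s,s+D)$ and $y_i\le\theta$. In particular $y_i\ge\theta$ on $[s+\sigma,s+D]$.*

*(ii) Delete all pulses that arrive after $s$, and define $r$ by $gh_i(s)=G_0e^{(r-s)/\tau}$. Then $r\ge s+L$, and the state $p$ at time $r$ satisfies*

$$\|p-\xi(0)\|\le Cg^{-\kappa_1\tau}.\tag{9}$$

*The first time $t\ge s+D+\sigma$ with $y_i(t)\ge\theta$ is $r+\Theta(p)$.*

**Proof.** In (i), $\dot y_i\ge-M+g[\alpha K(E_+-\theta)-\bar h(\theta-E_-)]$.

In (ii), $h_i(s)\ge\alpha$ gives $r\ge s+L$. From time $s+D$ on the input is (4), and $\int_{s+D}^{s+D+\sigma}G\ge cg$. So (5) gives $y_i<\theta$ on $[s+D+\sigma,r]$. Comparison with $\xi(t-r)$ in (6) gives (9). In particular $p\in\mathcal B$, and the last claim follows. ∎

Estimate (9) alone would give only approximate synchrony. For exact synchrony we need a Lipschitz estimate in the arrival times that loses no power of $g$, although the inputs are of size $g$.

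Consider a neuron in state $p\in\Omega$ at time $0$, with inhibitory conductance $G_0$ and no excitatory conductance. Let it receive pulses at times $s_j\ge0$, with weights $w_j$ as in (3). Its next release time $r$ is given by

$$e^{r/\tau}=1+\frac g{G_0}\sum_jw_je^{s_j/\tau}.\tag{10}$$

Denote its state at time $r$ by $\Psi(p;(s_j))$. If all $s_j$ equal $s'$, the weights are irrelevant and we write $\Psi(p;s')$.

**Lemma 3.** *Let $p,p'\in\Omega$, let $d\le s'\le d+\max_{\mathcal B}\Theta$, and suppose $\Delta:=\max_j|s_j-s'|\le d/2$. Then*

$$\|\Psi(p;(s_j))-\Psi(p';s')\|\le Cg^{-\kappa_1\tau}\big(\|p-p'\|+\Delta\big).$$

**Proof.** Let $x,x'$ be the two solutions and $r,r'$ their release times. Put $\omega=\|p-p'\|+\Delta$. By (10), $|r-r'|\le\Delta$.

We align the release times by setting $\tilde x(t)=x'(t+r'-r)$, and write $(v,\zeta)=x-\tilde x$. All pulses received by $x$ and $\tilde x$ arrive in $J=[s'-\Delta,s'+\Delta]$.

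Until their first pulses, $x$ and $x'$ solve the same equation, which does not involve $g$. Gronwall's inequality and the bound on the speed of $x'$ give $\|x-\tilde x\|\le C\omega$ at the left end of $J$. During $J$ the internal variables move at speed at most $M$, and the voltages at speed at most $Cg$. So at $t_1=s'+\Delta$,

$$\|\zeta\|+|v|/g\le C\omega.$$

After $t_1$ the two inhibitory conductances coincide, because the release times do. They are at least $c_0g$ up to $t_2=t_1+D+1$, where $c_0=e^{-(d+D+1)/\tau}$. After $t_1$ the excitatory conductances differ only on $J+D$. Hence, on $[t_1,t_2]$,

$$D^+|v|\le(M-c_0g)|v|+M\|\zeta\|+Cg\,\mathbf 1_{J+D},\qquad D^+\|\zeta\|\le M\|\zeta\|+M|v|.$$

For $c_0g\ge2M$, the function $Q=\|\zeta\|+2M|v|/(c_0g)$ satisfies $D^+Q\le CQ+C\mathbf 1_{J+D}$. Since $J$ has length $2\Delta$, we obtain $Q\le C\omega$ on $[t_1,t_2]$.

The indicator vanishes on $(t_2-1,t_2]$. The inequality for $|v|$ therefore gives

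$$|v(t_2)|\le Cg\,e^{M-c_0g}\,\omega+C\omega\le C\omega.$$

Finally, apply (6) on $[t_2,r]$, an interval of length at least $\tau\log g-C$. ∎

By (9) and Lemma 3, the map $p\mapsto\Psi(p;\Theta(p)+d)$ is a contraction of $\mathcal B\cap\Omega$ into itself. Let $p^*$ be its fixed point, put $\Theta^*=\Theta(p^*)$, and define

$$e^{T/\tau}=1+\frac g{G_0}e^{(\Theta^*+d)/\tau},\qquad \rho=e^{-T/\tau}.\tag{11}$$

The fixed point gives a $T$-periodic trajectory $x^*$ with spikes at $\Theta^*+nT$. By Lemma 2(ii) and $d+D+\sigma<R$, the firing rule produces no other spikes. By (3), $x^*$ is a synchronous solution of every network. Also $T=\tau\log g+O(1)$ and $c/g\le\rho\le1/2$.

### 3.2. Rounds of spikes

Suppose that, from some point on, the consecutive spikes of each neuron are numbered $t_i^0<t_i^1<\cdots$, with $t_i^n=\infty$ if there is no such spike. Suppose also that all states are in $\Omega$ when the pulses of these spikes arrive. We call round $n$ *regular* if all $t_i^n$ are finite and, for every edge $j\to i$,

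$$t_i^n\le t_j^n+d+D\le t_i^n+R-\sigma.\tag{12}$$

In that case, for $j,j'\to i$ we have $t_{j'}^{n+1}\ge t_i^n+R-d-D>t_j^n$. So neuron $i$ receives all pulses of round $n$ before any pulse of round $n+1$.

Apply Lemma 2(ii) to the last pulse of round $n$ that arrives at $i$. It gives a release time $r_i^n$, a state $p_i^n$ and a *scheduled* spike time $\hat t_i^{\,n+1}=r_i^n+\Theta(p_i^n)$.

**Lemma 4.** *Let round $n$ be regular. Suppose that (7) holds, or that the times $\hat t_i^{\,n+1}$ differ by less than $d$. Then for all $i$,*

$$\min\Big\{\hat t_i^{\,n+1},\ \min_j\hat t_j^{\,n+1}+d\Big\}\le t_i^{n+1}\le\hat t_i^{\,n+1}.\tag{13}$$

**Proof.** Write $\hat t_i=\hat t_i^{\,n+1}$, and let $b_i=d+\min_{j\to i}t_j^{n+1}$ be the first arrival of the new round. Up to time $b_i$ the neuron follows the solution of Lemma 2(ii).

Let $s$ be the last arrival of round $n$ at $i$. By (12), $s+D+\sigma\le t_i^n+R$, and $r_i^n\ge t_i^n-D+L\ge t_i^n+R+\sigma$. Hence $t_i^{n+1}=\hat t_i$ if $\hat t_i\le b_i$, and $t_i^{n+1}\ge b_i$ otherwise.

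It follows that some neuron fires again, and that the first one to do so fires on schedule. Thus $b_i\ge\min_j\hat t_j+d$ for all $i$. This proves the lower bound. It also proves the upper bound when the scheduled times differ by less than $d$.

Now assume (7) and $b_i<\hat t_i$. By (12), $b_i+D\ge t_i^n+R$. If $b_i\le\hat t_i-\sigma$, then Lemma 2(i) gives

$$t_i^{n+1}\le\max\{b_i+\sigma,\ t_i^n+R\}\le\hat t_i.$$

If $b_i>\hat t_i-\sigma$, then $b_i>r_i^n-\sigma$, so the refractory period is over at time $b_i$. Without the new pulse, the voltage would move at speed at most $C$ on $[b_i,\hat t_i]$. So $\theta-y_i(b_i)\le C(\hat t_i-b_i)$. With the pulse, it rises at speed at least $cg$ and reaches $\theta$ before $\hat t_i$. ∎

Measure the deviations from the periodic solution by

$$\phi_i^n=t_i^n-nT,\qquad \psi_i^n=r_i^n+\Theta^*-(n+1)T,\qquad \varepsilon_i^n=\Lambda\|p_i^n-p^*\|.$$

By definition of $\Lambda$,

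$$|\hat t_i^{\,n+1}-(n+1)T-\psi_i^n|\le\varepsilon_i^n.\tag{14}$$

Let rounds $n$ and $n+1$ be regular. Since conductances add,

$$G_0e^{r_i^{n+1}/\tau}=G_0e^{r_i^n/\tau}+g\sum_jw_{ij}e^{(t_j^{n+1}+d)/\tau}.$$

By (11) this is an exact averaging identity:

$$e^{\psi_i^{n+1}/\tau}=\rho\,e^{\psi_i^n/\tau}+(1-\rho)\sum_jw_{ij}\,e^{\phi_j^{n+1}/\tau}.\tag{15}$$

The intrinsic dynamics enters only through the errors. With $\delta=Cg^{-\kappa_1\tau}$ for a suitable $C$, they satisfy

$$\varepsilon_i^0\le\delta,\qquad \varepsilon_i^{n+1}\le\delta\,\Big\langle\varepsilon_i^n+\max_{j\to i}|\phi_j^{n+1}-\psi_i^n|\Big\rangle.\tag{16}$$

Indeed, (9) applies to both $p_i^n$ and $p^*$, so every error is at most $Cg^{-\kappa_1\tau}$. This suffices if the maximum in (16) exceeds $d/2$. Otherwise we also apply Lemma 3, with $p=p_i^n$, $p'=p^*$, $s_j=t_j^{n+1}+d-r_i^n$ and $s'=\Theta^*+d$.

Let $I^n$ be the smallest interval containing all the intervals $[\psi_i^n-2\varepsilon_i^n,\ \psi_i^n+2\varepsilon_i^n]$, and let $\Delta^n$ be its length.

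**Proposition 3.** *Assume (a), (b) or (c). Let $N\le\infty$. Suppose that all rounds $n\le N$ are regular and that (13) holds for all $n<N$. For $g\ge\bar g$, with $\bar g$ depending on the network as in Theorem 1, we have $\Delta^n\le\frac32\Delta^0$ for $n\le N$. If $N=\infty$, the solution synchronizes.*

**Proof.** Let $\beta$ be an upper or a lower bound of $I^n$. Put

$$A_i=|\psi_i^n-\beta|\ge2\varepsilon_i^n,\qquad B_j=|\phi_j^{n+1}-\beta|,\qquad A_i'=|\psi_i^{n+1}-\beta|.$$

By (13)–(15), all $\phi_j^{n+1}$ and $\psi_i^{n+1}$ lie in $I^n$, and $B_j\ge\min\{A_j/2,\ d\}$.

If $\beta$ is a lower bound, (15) and Jensen's inequality give $A_i'\ge\rho A_i+(1-\rho)\sum_jw_{ij}B_j$. If $\beta$ is an upper bound, put $f(v)=\tau(1-e^{-v/\tau})$. Then (15) gives

$$A_i'\ge f(A_i')=\rho f(A_i)+(1-\rho)\sum_jw_{ij}f(B_j),$$

and $f(v)\ge f(1)\langle v\rangle$. In both cases, with $c_1=\min\{\frac12,d\}$ and $c_2=\alpha f(1)/2$,

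$$\langle B_j\rangle\ge c_1\langle A_j\rangle,\qquad A_i'\ge c_2\Big(\rho\langle A_i\rangle+\max_{j\to i}\langle B_j\rangle\Big).\tag{17}$$

On the other hand, (16) gives

$$\varepsilon_i^{n+1}\le2\delta\Big(\langle A_i\rangle+\max_{j\to i}\langle B_j\rangle\Big).\tag{18}$$

*Cases (a) and (b).* In case (a), $\delta/\rho\le Cg^{1-\kappa_1\tau}\to0$ as $g\to\infty$. In case (b), $\delta\to0$, and $\langle A_i\rangle\le c_1^{-1}\max_{j\to i}\langle B_j\rangle$ because $i\to i$. In either case (17) and (18) imply

$$4\varepsilon_i^{n+1}\le A_i'\tag{19}$$

above a threshold that does not depend on the network. Thus $\beta$ also bounds $I^{n+1}$, and $I^{n+1}\subset I^n$.

Let $\beta$ be the endpoint of $I^n$ farthest from $\psi_1^n$, and keep it fixed for $k$ rounds. Put $\gamma=c_1c_2\rho$. By (17), $\langle A_i'\rangle\ge\gamma\langle A_j\rangle$ whenever $j=i$ or $j\to i$. Strong connectivity gives $|\psi_i^{n+k}-\beta|\ge\frac12\gamma^k\langle\Delta^n\rangle$ for all $i$. With (19),

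$$\Delta^{n+k}\le\Delta^n-\tfrac14\gamma^k\langle\Delta^n\rangle.$$

*Case (c).* By Wielandt's theorem [16], any two neurons are joined by a directed walk of length exactly $\nu=k^2$. By (16), $\varepsilon_i^{n+1}\le2\delta\langle\Delta^n\rangle$. So for small $\delta$, the intervals $I^n,\dots,I^{n+\nu}$ all lie in the interval obtained by extending $I^n$ by $8\nu\delta\langle\Delta^n\rangle$ at each end.

Let $\beta$ be the endpoint of the extended interval farthest from $\psi_1^n$. Iterating (17) along walks of length $\nu$ gives

$$\Delta^{n+\nu}\le\Delta^n-\Big(\tfrac12(c_1c_2)^\nu-(16\nu+8)\delta\Big)\langle\Delta^n\rangle.$$

Take $g$ so large that the bracket is positive and $16\nu\delta\le\frac12$.

In all three cases $\Delta^n\le\frac32\Delta^0$. If $N=\infty$, then $\Delta^n\to0$ exponentially. Consecutive intervals $I^n$ intersect, so all $\phi_i^n$ and $\psi_i^n$ converge exponentially to one number, and $p_i^n\to p^*$ exponentially. For large $n$, the pulses of round $n+1$ arrive after $r_i^n$, so $x_i(r_i^n)=p_i^n$. For fixed $g$, Gronwall's inequality on $[r_i^n,r_i^{n+1}]$ now gives exponential convergence of the states. ∎

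### 3.3. Formation of regular rounds

**Proof of Theorem 1, part 1.** Let the history be round $0$. By (8) with $\ell=2$, any round whose spikes differ by less than $d$ is regular. The release times $r_i^0$ differ by at most $d/2$, so $\Delta^0\le d/2+4\delta$.

Suppose that rounds $0,\dots,n$ are regular and that (13) holds for the transitions between them. Proposition 3 gives $\Delta^n<d$. By (14), the scheduled times differ by less than $d$. Lemma 4 shows that every neuron fires on schedule, so round $n+1$ is regular. By induction, Proposition 3 applies with $N=\infty$. ∎

**Proof of Theorem 1, part 2 (sufficiency).** Number all spikes of each neuron from $0$. We claim that

$$t_i^n\le t_j^n+d+\sigma\qquad\text{for all }j\to i,\ n\ge0.\tag{20}$$

If $t_j^n$ is finite, then $y_i(t_j^n+d+\sigma)\ge\theta$ by Lemma 2(i). This proves the claim for $n=0$. For $n\ge1$, induction gives $t_i^{n-1}+R\le t_j^n+d+\sigma$, and the claim follows again.

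By (20) and strong connectivity, a round that contains one spike is complete. If $j\to i$ lies on a cycle of length $\ell$ with $\ell d+D<R$, then (20) along the rest of that cycle gives $t_j^n\le t_i^n+(\ell-1)(d+\sigma)$. By (8), every complete round is therefore regular.

Round $0$ is complete because the solution is active. By Lemma 4, so is every later round. Proposition 3 applies. ∎

With an arbitrary history there is no natural numbering of the spikes, and we have to construct one.

**Proof of Theorem 1, part 3 (sufficiency).** Put $d'=d+D$ and $R_1=R^2/d'$. Every cycle length $\ell$ satisfies $\ell(d'+\sigma)<R$ and $\ell R<R_1$. Take $g$ so large that $L\ge3R_1$.

An active solution has no last spike, since by Lemma 2(ii) a target of that spike would fire again. By Lemma 2(i) and strong connectivity, every neuron fires infinitely often. Number the spikes of each neuron consecutively. All statements below concern spikes after a sufficiently large time.

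*Step 1: an integer on each edge.* For $j\to i$, let $n+c_{ij}(n)$ be the number of the last spike of $i$ at or before $t_j^n+d'$. Since $y_i\ge\theta$ at that time,

$$t_j^n+d'-R<t_i^{\,n+c_{ij}(n)}\le t_j^n+d'.\tag{21}$$

These windows are disjoint for different $n$, so $c_{ij}(n)$ is nondecreasing.

Follow (21) around a cycle, starting from a spike at time $s$. We return to a spike of the same neuron in $(s-R_1,s+R)$, whose number cannot be larger. Every edge lies on a cycle, so every $c_{ij}(n)$ is eventually a constant $c_{ij}$. The sum of these constants over any cycle is at most zero.

Call a neuron *fast* if it lies on a cycle with negative sum. The same argument shows that the interspike intervals of a fast neuron are shorter than $R_1$. We show that there are no fast neurons.

*Step 2: the parent of a spike.* Let $t=t_i^n$, and let $s$ be the last arrival at $i$ at or before $t$. By Lemma 2(ii), either $t>s+L$ or $t<s+D+\sigma$.

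In the first case call the spike *spontaneous*, and let its parent be $t_i^{n-1}$. Take a cycle through $i$, and follow (21) from $t_i^{n-1}$ to the last neuron before $i$. We reach a spike whose pulse arrives at $i$ in $(t_i^{n-1}-R_1,\ t_i^{n-1}+R)$, hence before $t$. So $s>t_i^{n-1}-R_1$, and

$$t_i^n-t_i^{n-1}>L-R_1\ge2R_1.\tag{22}$$

In particular, fast neurons have no spontaneous spikes.

In the second case let the parent be a spike $t_j^m=s-d$ with $j\to i$. If $t\le t_j^m+d'$, then $t$ lies in the window (21) and $n=m+c_{ij}$. Otherwise $n=m+c_{ij}+1$, and we call the spike *overdue*.

An overdue spike cannot occur on an edge that lies on a cycle with sum zero. Indeed, following (21) from $t$ along the rest of that cycle would give $t_j^{m+1}<t_j^m+\ell d'+\sigma<t_j^m+R$. In particular, only fast neurons have overdue spikes.

*Step 3: lines of descent.* A *line* is a sequence of spikes in which each is the parent of the next. It traces a walk in the graph, pausing at spontaneous spikes. We claim that a line contains at most one spike of each fast neuron.

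Otherwise, take a shortest segment that joins two spikes of the same fast neuron $b$. Its closed walk is nonempty and enters each fast neuron at most once. Decompose this walk into cycles.

Suppose that one of the cycles has negative sum. All its neurons are fast, so it shares no neuron with the other cycles and must be the whole walk. The segment then has no spontaneous step and lasts less than $\ell(d'+\sigma)<R$. This is impossible for two spikes of $b$.

So all the cycles have sum zero, and no step is overdue. The spike number of $b$ then increases by exactly the number $\lambda$ of spontaneous steps, and $\lambda\ge1$. By (22) the segment lasts more than $2\lambda R_1$. Since $b$ is fast, it lasts less than $\lambda R_1$. This contradiction proves the claim.

*Step 4: conclusion.* By Steps 2 and 3, a line contains at most $k$ overdue spikes. The sum of the $c_{ij}$ along a walk is bounded above, because removing cycles does not decrease it.

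Suppose that $b$ is fast. Trace the line of $t_b^n$ backwards as long as it stays after a fixed large time $t_*$. It then begins at one of the finitely many spikes after $t_*$ whose parent is not after $t_*$. So it has at least $n-O(1)$ spontaneous steps, and (22) gives $t_b^n\ge2R_1n-O(1)$. This contradicts the bound $R_1$ on the interspike intervals of $b$.

Hence all cycle sums vanish. By strong connectivity, we can shift the numbering at each neuron so that all $c_{ij}=0$. Then (21) gives $t_i^n\le t_j^n+d'$ for $j\to i$, and a cycle through this edge gives $t_j^n\le t_i^n+(\ell-1)d'$. By (8), all late rounds are regular. Lemma 4 and Proposition 3 finish the proof. ∎

### 3.4. Illustrative examples

**Hindmarsh-Rose neurons.** Take the parameters used in [1], for which the isolated neuron is reported to be chaotic:

$$\dot y=-y^3+3y^2+z_1-z_2+3.25+u,\qquad \dot z_1=1-5y^2-z_1,\qquad \dot z_2=0.005\,\big(4(y+1.618)-z_2\big).$$

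Let $E_-=-2$, and shift time so that $u=-e^{-t/\tau}(y+2)$ on the rebound orbit. Along this orbit the bounded quantity $y+z_1-200z_2$ has derivative

$$-y^3-2y^2-4y-2.222+u.$$

The polynomial exceeds $0.07$ for $y\le-0.75$, and $u\to0$ as $t\to\infty$. So $\sup\xi_y>-0.75$ for every $\tau$. Since $\kappa=0.005$, case (a) applies for $\tau>200$ and almost every $\theta\in(-2,-0.75)$.

For $\tau\le3$ we show that $\sup\xi_y>1$, so that cases (b) and (c) apply for almost every $\theta\in(-2,1)$. Suppose instead that $y\le1$ throughout. Put $\chi=z_2+1.528$, so that $\dot\chi=0.02(y+2)-0.005\chi$.

As $t\to-\infty$ we have $(y,z_1,\chi)\to(-2,-19,0)$, where $a>0$. Hence $y>-2$ for very negative $t$. As long as $y\ge-2$, we have

$$-19\le z_1\le1,\qquad \chi\ge0,\qquad a\le27,\qquad y+2\le\min\{3,\,27e^{t/\tau}\}.$$

Integration gives $\chi\le0.6+0.06\max\{t,0\}$. These bounds imply $\dot y>0$ at $y=-2$ for $t\le30$, so they hold up to $t=30$. On $[0,30]$,

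$$\frac{d}{dt}(y+z_1)=-y^3-2y^2+5.778-\chi+u\ \ge\ 2.178-0.06t-3e^{-t/\tau}.$$

So $y+z_1$ increases by more than $29$ while staying in $[-21,2]$, a contradiction.

**Hodgkin-Huxley neurons.** Take the rate functions in [1] and $E_-=-12$ mV relative to rest. The slowest gate is sodium inactivation, with

$$\kappa=0.07e^{0.6}+(e^{4.2}+1)^{-1}\approx0.142\ \mathrm{ms}^{-1}.$$

Condition (a) therefore holds for $\tau\ge7.1$ ms, a physiological decay time for inhibition. By Proposition 2, A3 holds for almost every threshold below the peak of the rebound. We have not estimated that peak for this model.

## 4. Re-entry and suppression

Long cycles can trap a spike for ever, however strong the coupling is.

**Lemma 5.** *Assume (7), and let the initial states lie in $\Omega$. Let $i_0\to\dots\to i_{\ell-1}\to i_0$ be a cycle, with indices taken modulo $\ell$. For $0\le m<\ell$ let $T_m$ be a spike of $i_m$, and for $m\ge0$ let $T_{m+\ell}$ be the next spike of $i_m$ after $T_m$. Suppose that $T_m\ge0$ for $m\ge\ell$, and that*

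$$T_{m+1}\le T_m+d+D\tag{23}$$

*for $0\le m<\ell$. Then (23) holds for all $m$, and the solution is out of step.*

**Proof.** Let $m\ge\ell$, and assume (23) for all smaller indices. Then $T_m$ is finite, and

$$T_{m+1-\ell}+R\le T_{m-\ell}+R+d+D\le T_m+d+D.$$

By Lemma 2(i), the voltage of $i_{m+1}$ is at least $\theta$ at time $T_m+d+D$. So this neuron has fired again by then, which is (23).

Since $T_{m+\ell}-T_m\ge R$, infinitely many increments $T_{m+1}-T_m$ lie in $[R/\ell,\ d+D]$. For such $m$, neuron $i_{m+1}$ has no spike in $(T_{m+1}-R,\ T_{m+1})$. All its spikes are therefore at distance at least $\min\{R/\ell,\ R-d-D\}$ from $T_m$. ∎

**Proof of Theorem 1, part 3 (necessity).** Let a cycle have length $\ell$ with $\ell(d+D)\ge R$. Give neuron $i_m$ the single past spike $T_m=-R+mR/\ell$, for $0\le m<\ell$. Choose initial states in $\Omega$ with $y_{i_0}(0)\ge\theta$. Then $T_\ell=0$, and Lemma 5 applies. ∎

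**Proof of Theorem 1, part 2 (necessity).** Let $i=i_0\to\dots\to i_{\ell-1}=j\to i$ be a shortest cycle through the edge $j\to i$, and suppose $\ell d+D\ge R$. Start neuron $i$ in $\Omega$ with $y_i\ge\theta$. Start all other neurons at the subthreshold equilibrium, which lies in $\Omega$ by Proposition 1.

Let $T_m$ be the first spike of $i_m$, so that $T_0=0$. Inequality (20) used no condition on cycles, and it gives (23) for $m<\ell-1$. A neuron at equilibrium cannot fire before it receives a pulse, so $T_{\ell-1}\ge(\ell-1)d$. Hence $T_{\ell-1}+d+D\ge R$, and by Lemma 2(i) neuron $i$ has fired again by that time. Lemma 5 applies. ∎

This completes the proof of Theorem 1.

**Example (inhibition alone is not enough).** Excitation cannot be dropped from parts 2 and 3. Take two mutually coupled neurons with $K=0$ and no autapses. Suppose that the isolated neuron has a subthreshold equilibrium and a periodic orbit that crosses $\theta$. Start neuron 1 on the orbit and neuron 2 at the equilibrium, with empty history.

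While neuron 2 is silent, neuron 1 fires at bounded intervals. For large $g$, the inhibitory conductance of neuron 2 therefore stays above $G_0$ from the first arrival on. Then $\dot y_2\le M-G_0(\theta-E_-)<0$ at $y_2=\theta$, and neuron 2 never fires.

## 5. Discussion

For the synapses (2), Theorem 1 separates the synchronization problem into three parts.

1. *The neuron.* Semi-passivity gives bounds that do not depend on the coupling. Convergence makes the cell forget its past during inhibition, and the rebound condition keeps it firing.
2. *The synapses.* Excitation organizes the spikes into rounds, and inhibition averages their times through (15). If $\kappa\tau>1$, the memory of the synapse, of order $1/g$, dominates that of the cell, which is at most of order $g^{-\kappa_1\tau}$. This is why the threshold in case (a) does not depend on the graph.
3. *The network.* Above the threshold, and under (7), the cycle lengths decide whether all active solutions synchronize.

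The results have limits. We have not computed $\bar g$, which may be very large, and the rate of convergence does depend on the network. The common rhythm is periodic and is produced by the coupling, so any chaos of the isolated cell is suppressed. The cells are identical, with equal total weights and a common delay, and excitation and inhibition use the same graph. The exact cycle conditions rely on the rectangular excitatory pulse and the fixed refractory period.

We do not treat fast threshold modulation, separate excitatory and inhibitory populations, or periodic graphs with $\kappa\tau\le1$.
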